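\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{An arcsine law for the gain from discrete kernel smoothing of mixed Poisson probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Discrete kernel smoothers of count data often beat the empirical frequencies in simulations, although both have the same limit law at a fixed count. We determine how much can be gained when the data are mixed Poisson with an arbitrary mixing law. Uniformly in the count $x$, the minimax efficiency of the empirical frequency is asymptotically $(2/\pi)\arcsin\sqrt{\min\{1,\log n/(4x)\}}$. Smoothing therefore helps at first order until $\log n$ reaches $4x$. An explicit signed Laguerre kernel, whose bandwidth depends on $n$ alone, gives an estimator of total mass one that is asymptotically normal and efficient among all estimators. We also find the exact minimax $\ell^1$ risk under a moment bound of order $p\in(1/2,1]$. For a mean at most $M$, it is equivalent to $\{2M\log\log n/(\pi n)\}^{1/2}$. Finally, nonnegative kernels with non-random bandwidths are shown to miss these rates.
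\end{abstract}

\section{Introduction}\label{sec:intro}

Kernel estimation of a probability mass function (pmf) goes back to \citet{AA76} and \citet{WR81}. For counts, the usual smoothers are now built on discrete associated kernels, whose shape varies with the target. Examples are the binomial kernel of \citet{KSK11} and the CoM-Poisson kernel of \citet{HSF22}. Their large-sample behaviour was studied by \citet{AK09} and \citet{EKS22}, and their finite-sample behaviour by \citet{SK17}. We first fix the model and recall the result from which we start.

\begin{definition}
Let $P_\lambda(x)=e^{-\lambda}\lambda^x/x!$ for $\lambda\ge0$ and $x\in\N=\{0,1,\dots\}$. A pmf $f$ is mixed Poisson if $f=\int P_\lambda\,G(d\lambda)$ for some probability measure $G$ on $[0,\infty)$. The set of all such pmfs is denoted by $\M$.
\end{definition}

This is the standard nonparametric model for overdispersed counts. It contains the negative binomial and zero-inflated Poisson laws, and all four simulation scenarios of \citet{EKS22}.

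Let $X_1,\dots,X_n$ be independent with pmf $f$. A kernel $K_{x,h}$ with target $x$ and a bandwidth $h_n$ give the estimators
\begin{equation}\label{eq:est}
\widetilde f_n(x)=\frac1n\sum_{i=1}^nK_{x,h_n}(X_i),\qquad
\widehat f_n(x)=\frac{\widetilde f_n^{\,+}(x)}{C_n},\qquad
C_n=\sum_{x\in\N}\widetilde f_n^{\,+}(x),
\end{equation}
where the positive part matters only for signed kernels. The Dirac kernel gives the empirical frequencies $f_n^0$.

\begin{theorem}\citep{EKS22}\label{th:old}
Let $K_{x,h_n}$ be a pmf whose support contains $x$, with mean $x+O(h_n)$ and variance $O(h_n)$ uniformly in $x$. If $\sqrt n\,h_n\to0$ and $f(x)>0$, then $\sqrt n\{\widehat f_n(x)-f(x)\}$ converges in distribution to $\mathcal N(0,f(x)\{1-f(x)\})$.
\end{theorem}

This is also the limit for $f^0_n(x)$, so the theorem shows no benefit from smoothing. Knowing that $f\in\M$ does not seem to help either. \citet{TL84} proved that empirical estimators are efficient in such mixture models, and \citet{LT84} found the same limit for the nonparametric maximum likelihood estimator, under conditions on $G$. Yet both kernel and likelihood estimators can do better than $f_n^0$ in simulations \citep{HSF22,BBW25}.

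All these limit theorems fix $x$. We show that their conclusion changes once $x$ exceeds $\frac14\log n$, which is less than $4$ even for a million observations. When $x$ is not held fixed, the efficient variance is
\begin{equation}\label{eq:v}
v_n(x,f)=f(x)\{\kappa_n(x)-f(x)\},\qquad
\kappa_n(x)=\frac2\pi\arcsin\sqrt{\min\Big\{1,\frac{\log n}{4x}\Big\}},
\end{equation}
with $\kappa_n(0)=1$. One kernel attains this variance, and no estimator improves on it in the local minimax sense. The same function $\kappa_n$ then yields exact global minimax risks.

The closest minimax results for Poisson mixtures concern the Hellinger loss. They give rates up to constants for light tails \citep{PW21,JPW22} and up to logarithmic factors under moment bounds \citep{SW22}. To our knowledge, the law (\ref{eq:v}), its threshold and the exact $\ell^1$ risks below are new.

Several of our tools have a history. Spectral truncation is efficient for analytic densities \citep{GL96} and rate-optimal for normal mixtures \citep{Kim14}. Our kernel is a tapered form of the discrete Laguerre kernel, which \citet{BO17} introduced for point processes. Laguerre polynomials enter the lower bounds of \citet{PSW17} and \citet{PW21}. The decay in (\ref{eq:gen}) below, which controls our bias, is known in quantum optics as a property of classical states \citep{Vog00}.

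Section \ref{sec:results} states and illustrates the results, and Section \ref{sec:proofs} contains the proofs.

\section{Results and illustrations}\label{sec:results}

Let $L_x(t)=\sum_{j=0}^x\binom xj(-t)^j/j!$ be the Laguerre polynomial of degree $x$, and put $\ell_x(t)=e^{-t/2}L_x(t)$. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $h\in(0,1]$ and $T=1/h$, we define the \emph{Laguerre kernel} by
\begin{equation}\label{eq:kernel}
K_{x,h}(z)=\int_0^\infty\chi\Big(\frac{t-T}{T^{3/4}}\Big)\ell_x(t)\ell_z(t)\,dt,\qquad x,z\in\N .
\end{equation}
From now on, $\widetilde f_n$ and $\widehat f_n$ are the estimators (\ref{eq:est}) with this kernel and with
$$h_n=\big(\log n+\sqrt{\log n}\big)^{-1}.$$
The kernel is signed. In exchange, it has mean exactly $x$ and variance exactly zero for every bandwidth.

\begin{proposition}\label{pr:basic}
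One has $K_{x,h}(z)=K_{z,h}(x)$ and $\sum_zz^jK_{x,h}(z)=x^j$ for all $j\in\N$. Hence $\widetilde f_n$ has total mass $1$ and the same moments as the sample. Moreover, $\E\|\widetilde f_n-f\|_2^2\to0$ for every pmf $f$ on $\N$, mixed Poisson or not.
\end{proposition}

The largest value of $f(x)$ over $\M$ is of order $(x+1)^{-1/2}$. The two pointwise theorems hold uniformly over the pairs $(x,f)\in\N\times\M$ that satisfy, for an arbitrary fixed $N\ge2$,
$$\mathbf{(A)}\!:\qquad \frac{(\log n)^{-N}}{\sqrt{x+1}}\le f(x)\le1-\frac1N .$$
For suitable $N$ and large $n$, this covers any fixed pair with $0<f(x)<1$. It also covers any fixed $f$ bounded below by a power of $x+1$, at all counts up to a power of $\log n$. Finally, it covers the central counts of $P_\lambda$ for any $\lambda=\lambda_n\ge1$.

\begin{theorem}[Asymptotic normality]\label{th:clt}
Uniformly under $\mathbf{(A)}$,
$$n\,\E\{\widetilde f_n(x)-f(x)\}^2\sim v_n(x,f)\qquad\text{and}\qquad
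\frac{\sqrt n\{\widetilde f_n(x)-f(x)\}}{\sqrt{v_n(x,f)}}\xrightarrow[n\to\infty]{\mathcal D}\mathcal N(0,1).$$
\end{theorem}

For the converse, let $\V_\varepsilon(f)=\{(1-\varepsilon)f+\varepsilon q:q\in\M\}$. These neighbourhoods increase with $\varepsilon$, since $\M$ is convex. An infimum over $\check f$ always ranges over all estimators based on $X_1,\dots,X_n$.

\begin{theorem}[Efficiency]\label{th:eff}
Let $\varepsilon_n=(\log n)^{-N-1}$. Uniformly under $\mathbf{(A)}$,
$$\inf_{\check f}\sup_{g\in\V_{\varepsilon_n}(f)}n\,\E_g\{\check f(x)-g(x)\}^2\sim v_n(x,f),$$
and $\widetilde f_n$ attains this value asymptotically.
\end{theorem}

The next two consequences do not require $\mathbf{(A)}$. Let
$$R_n(x)=\inf_{\check f}\sup_{f\in\M}\E\{\check f(x)-f(x)\}^2,\qquad
R_n^0(x)=\sup_{f\in\M}\E\{f_n^0(x)-f(x)\}^2 .$$

\begin{corollary}[Arcsine law]\label{co:arcsine}
As $n\to\infty$,
$$\sup_{x\in\N}\left|\frac{R_n(x)}{\kappa_n(x)R_n^0(x)}-1\right|\to0,$$
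and the same holds with the maximal risk of $\widetilde f_n(x)$ in place of $R_n(x)$. In particular, $f_n^0(x_n)$ is asymptotically minimax if and only if $\limsup x_n/\log n\le1/4$.
\end{corollary}

\begin{corollary}[Integrated squared error]\label{co:ise}
Uniformly in $f\in\M$, both
$$n\,\E\|\widetilde f_n-f\|_2^2\qquad\text{and}\qquad\inf_{\check f}\sup_{g\in\V_{1/\log n}(f)}n\,\E_g\|\check f-g\|_2^2$$
are equal to $\E_f\kappa_n(X_1)-\|f\|_2^2+o(1)$.
\end{corollary}

For comparison, $n\E\|f_n^0-f\|_2^2=1-\|f\|_2^2$. The $\ell^1$ loss, which is twice the total variation distance, gives more weight to large counts. For this loss, smoothing improves the rate of convergence over the fixed classes
$$\M(p,M)=\Big\{f\in\M:\sum_xx^pf(x)\le M\Big\}.$$

\begin{theorem}[Exact minimax $\ell^1$ risk]\label{th:l1}
Let $1/2<p\le1$ and $M>0$. Then
$$\inf_{\check f}\sup_{f\in\M(p,M)}\E\|\check f-f\|_1\sim\sqrt{\frac{2M\Sigma_n}{\pi n}},$$
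where
$$\Sigma_n=\sum_{x\ge1}\frac{\kappa_n(x)}{x^p}\sim
\begin{cases}
\log\log n,&p=1,\\[1mm]
\dfrac{\Gamma(p-1/2)}{(1-p)\sqrt\pi\,\Gamma(p)}\Big(\dfrac{\log n}4\Big)^{1-p},&p<1.
\end{cases}$$
Both $\widetilde f_n$ and the pmf $\widehat f_n$ attain this risk asymptotically, without knowledge of $p$ or $M$.
\end{theorem}

We now compare with the classical kernels. Consider
\begin{equation}\label{eq:pos}
\check f_n(x)=\frac{\sum_{i=1}^nW_n(x,X_i)}{\sum_{i=1}^ns_n(X_i)},\qquad 0\le W_n\le1,\quad \frac1N\le s_n\le N,
\end{equation}
with non-random $W_n$ and $s_n$. The choice $s_n=1$ covers every non-normalized associated-kernel estimator with a non-random bandwidth, including the Dirac, binomial and CoM-Poisson ones. The choice $s_n(z)=\sum_xW_n(x,z)$ covers the normalized versions, whenever these sums stay bounded away from $0$ and $\infty$.

\begin{proposition}\label{pr:pos}
Let $\check f_n$ have the form (\ref{eq:pos}).
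\begin{itemize}
\item[(i)] If $x_n=o(n^{2/5})$, then $\sup_{f\in\M}\E\{\check f_n(x_n)-f(x_n)\}^2\ge\{1-o(1)\}R_n^0(x_n)$.
\item[(ii)] For some $c>0$ and all large $n$, $\sup_{f\in\M(p,M)}\E\|\check f_n-f\|_1$ is at least $c\sqrt{\log n/n}$ if $p=1$, and at least $c\,n^{-1/2+(1-p)/14}$ if $1/2<p<1$.
\end{itemize}
\end{proposition}

At a large count $x$, these estimators thus lose any worst-case advantage over the empirical frequency once $n\gg x^{5/2}$. The Laguerre kernel keeps an advantage until $n$ is about $e^{4x}$.

Table \ref{tab} lists some values of $\kappa_n(x)$. The count $6$ with $n=500$ is the case used by \citet{EKS22} to illustrate Theorem \ref{th:old}. For this count, $\kappa_n$ reaches $1$ only at $n=e^{24}\approx2.6\times10^{10}$. The counts $10$, $22$ and $50$ are the component means of their Scenario D. The entries are values of the limiting formula, not simulated risks. Our remainder terms vanish only as $\log n\to\infty$, and we do not claim that $h_n$ is well tuned for small samples.

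\begin{table}[ht]
\centering
\caption{The asymptotic efficiency $\kappa_n(x)$ of the empirical frequency.}\label{tab}
\begin{tabular}{rccccc}
\hline\hline
$n$&$x=2$&$x=6$&$x=10$&$x=22$&$x=50$\\\hline
$50$&0.49&0.26&0.20&0.14&0.09\\
$500$&0.69&0.34&0.26&0.17&0.11\\
$10^6$&1.00&0.55&0.40&0.26&0.17\\\hline
\end{tabular}
\end{table}

\section{Proofs of results}\label{sec:proofs}

The idea is as follows. The Laguerre series of a mixed Poisson pmf is at most $e^{-t/2}$ in absolute value, so frequencies $t$ above $\log n$ lie below the noise level and can be discarded. Frequencies below $\log n$ can be perturbed at the scale $n^{-1/2}$ without leaving $\M$, so they must be estimated. The share of the count $x$ carried by the latter is $\int_0^{\log n}\ell_x^2\sim\kappa_n(x)$.

The letters $c,C$ denote positive constants. They may depend on $\chi,N,p,M$ and on the order of a moment or derivative, but not on $n,T,x$ or $f$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,\infty)$.

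We use the following classical facts \citep[Chapters 1, 5 and 7]{Sze75}. The $\ell_x$ form an orthonormal basis of $L^2(0,\infty)$, with $|\ell_x|\le\ell_x(0)=1$ and
\begin{equation}\label{eq:rec}
t\ell_x=(2x+1)\ell_x-(x+1)\ell_{x+1}-x\ell_{x-1},\qquad
2t\ell_x'=(x+1)\ell_{x+1}-\ell_x-x\ell_{x-1}.
\end{equation}
Also $\ell_x'=-\ell_x/2-\sum_{z<x}\ell_z$. Iterating these relations gives
\begin{equation}\label{eq:crude}
\int_0^\infty t^j\ell_x^2\,dt\le C(x+1)^j,\qquad|\ell_x^{(j)}|\le(x+1)^j .
\end{equation}
The Bessel functions satisfy $J_0'=-J_1$ and $|J_0(s)|+|J_1(s)|\le C(1+s)^{-1/2}$. With $j_\lambda(t)=J_0(2\sqrt{\lambda t})$, one has
\begin{equation}\label{eq:gen}
\sum_zP_\lambda(z)\ell_z(t)=e^{-t/2}j_\lambda(t).
\end{equation}
Put $\B u=-(tu')'$ and $\Lg=\B+t/4-1/2$. Then $\Lg\ell_x=x\ell_x$, $\B j_\lambda=\lambda j_\lambda$, and
\begin{equation}\label{eq:prod}
\B(au)=a\B u+(\B a)u-2ta'u'.
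\end{equation}
If $u$ is smooth on $[0,\infty)$ and decays exponentially with its derivatives, integration by parts and Parseval's identity give, for real $\alpha$,
\begin{equation}\label{eq:pars}
\sum_z(z-\alpha)^{2j}\langle u,\ell_z\rangle^2=\|(\Lg-\alpha)^ju\|^2 .
\end{equation}

In Lemmas \ref{le:arc}--\ref{le:mix}, $T\to\infty$ is a free parameter. We set
$$m(t)=\chi\Big(\frac{t-T}{T^{3/4}}\Big),\quad T^*=T+T^{3/4},\quad k_x=K_{x,1/T},\quad F_x(t)=\int_0^t\ell_x^2,\quad d_x(z)=\frac{|z-x|}{\sqrt{x+1}}.$$
The letter $\tau$ denotes any nonnegative quantity that is $O(T^{-j})$ for every $j$, uniformly in $x$ and $f$. Let $\Psi(u)=(2/\pi)\arcsin\sqrt{\min(1,u/4)}$ and $\kappa=\Psi(T/x)$, with $\kappa=1$ at $x=0$. Then
\begin{equation}\label{eq:kappa}
\kappa\asymp\min\big\{1,\sqrt{T/(x+1)}\big\}.
\end{equation}
The map $s\mapsto\log\Psi(e^s)$ is uniformly continuous on $\mathbb R$. Hence $\kappa\sim\kappa_n(x)$ uniformly in $x$ whenever $T\sim\log n$.

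For a given $x$, we abbreviate $\ell=\ell_x$, $y=t\ell'$, $\nu=x+1/2$ and $Q=\nu-t/4$. Then $y'=-Q\ell$ and $\Lg-x=\B-Q$.

The first lemma is classical when $T/x$ has a positive limit. We need it uniformly in $x$.

\begin{lemma}\label{le:arc}
Uniformly in $x\in\N$, $F_x(T)\sim\kappa$ and $\int_0^{2T}y^2\le CT(x+T)\kappa$.
\end{lemma}

\begin{proof}
Take any $x=x_T$. Passing to subsequences, assume that $T/(x+1)\to u\in[0,\infty]$. If $u=\infty$, then $\kappa\to1$, and $F_x(T)\to1$ by (\ref{eq:crude}) and Markov's inequality.

Otherwise $x\to\infty$. By (\ref{eq:rec}), the matrix of multiplication by $t/x$ converges, near the index $x$, to the tridiagonal matrix with rows $(-1,2,-1)$. Therefore
$$\int_0^\infty(t/x)^j\ell_x^2\,dt\to\frac1\pi\int_0^\pi(2-2\cos\theta)^jd\theta,\qquad j\in\N.$$
These are the moments of the compactly supported law with continuous distribution function $\Psi$. Thus $\sup_{s\ge0}|F_x(sx)-\Psi(s)|\to0$, which settles the case $0<u<\infty$.

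For $u=0$, put $H=y^2+tQ\ell^2$. Differentiation gives
\begin{equation}\label{eq:H}
H(0)=0,\qquad H'=(\nu-t/2)\ell^2,\qquad(\ell y)'=H/t-2Q\ell^2 .
\end{equation}
With $\eta=(\nu-t/2)/(2Q)$ and $\widetilde H=H+\eta\ell y$, it follows that $\widetilde H'=\eta H/t+\eta'\ell y$. For $T\le t\le\nu$ we have
$$\eta=\tfrac12+O(t/\nu),\quad\eta'=O(1/\nu),\quad|\ell y|\le\frac{H}{2\sqrt{tQ}},\quad 1-\frac t{2\nu}\le\frac{H(t)}{\nu F_x(t)}\le1 .$$
Hence $\widetilde H\sim H$ and $\widetilde H'/\widetilde H=1/(2t)+O(\nu^{-1}+t^{-3/2}\nu^{-1/2})$ on this interval. Integrating over $[T,\epsilon\nu]$, for fixed $\epsilon\in(0,1)$, gives
$$F_x(T)=F_x(\epsilon\nu)\sqrt{T/(\epsilon\nu)}\,e^{O(\epsilon)+o(1)}.$$
Now $F_x(\epsilon\nu)\to\Psi(\epsilon)=\pi^{-1}\sqrt\epsilon\{1+O(\epsilon)\}$. Letting $\epsilon\to0$ yields $F_x(T)\sim\pi^{-1}\sqrt{T/x}\sim\kappa$.

Finally, (\ref{eq:H}) holds for all $x$ and $t$, and it gives $y^2\le\nu F_x(t)+t^2\ell^2/4$. So $\int_0^{2T}y^2\le(2T\nu+T^2)F_x(2T)$, which proves the second claim.
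\end{proof}

\begin{lemma}\label{le:ker}
Uniformly in $x$, one has $k_x(x)\sim\sum_zk_x(z)^2\sim\kappa$ and $\sup_z|k_x(z)|\le C\kappa$. For every $j\in\N$,
\begin{equation}\label{eq:loc}
\sum_zd_x(z)^{2j}k_x(z)^2\le C\kappa T^{-j/2},\qquad
\sum_{z:\,d_x(z)>T^{-1/8}}\{1+d_x(z)\}^3k_x(z)^2\le\tau\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Since $k_x(z)=\langle m\ell_x,\ell_z\rangle$, we have $F_x(T)\le\sum_zk_x(z)^2\le k_x(x)\le F_x(T^*)$. Lemma \ref{le:arc} gives the equivalences.

By (\ref{eq:prod}) and the identity $(\B-Q)y=(tQ)'\ell$,
$$(\Lg-x)(a\ell+by)=\{\B a+(tQ)'b+2tQb'\}\ell+\{\B b-2a'\}y .$$
Let $\Delta=T^{3/4}$ and $\Omega=\sqrt{T(x+T)}$. Say that $(a,b)$ has size $S$ if $|a^{(i)}|+\Omega|b^{(i)}|\le CS\Delta^{-i}$ for each $i$. On $[T,2T]$ we have $|(tQ)^{(i)}|\le C\Omega^2\Delta^{-i}$ and $t\le2\Omega$. So the displayed operation multiplies the size by at most $\Omega/\Delta$. The pair $(m,0)$ has size $1$, and after one step both functions are supported in $[T,2T]$. By (\ref{eq:pars}), for $j\ge1$,
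$$\sum_z(z-x)^{2j}k_x(z)^2\le C\{T^{-1/2}(x+T)\}^j\int_T^{2T}(\ell^2+\Omega^{-2}y^2)\,dt .$$
If $x+1\ge T$, the integral is at most $C\kappa$ by Lemma \ref{le:arc}. If $x+1<T$, then $\kappa\asymp1$ and (\ref{eq:rec}) gives $\Omega^{-2}y^2\le C(\ell_{x-1}^2+\ell_x^2+\ell_{x+1}^2)$, with $\ell_{-1}=0$. The integral is then at most $C\{(x+1)/T\}^j$ by (\ref{eq:crude}). In both cases we get the first bound in (\ref{eq:loc}). It implies that the second sum is at most $C\kappa T^{-j/4}$ for every $j\ge2$.

For $z\ge x/2$, we have $k_x(z)^2\le F_x(2T)F_z(2T)\le C\kappa^2$. For $z<x/2$, (\ref{eq:loc}) with $j=1$ gives $k_x(z)^2\le C\kappa/(x+1)\le C\kappa^2$.
\end{proof}

\begin{lemma}\label{le:flat}
Uniformly in $f\in\M$ and $x,z\in\N$, one has $f(z)\le C\{1+d_x(z)\}/\sqrt{x+1}$, and
$$|f(z)-f(x)|\le o(1)f(x)+\frac{\tau}{\sqrt{x+1}}\qquad\text{if }d_x(z)\le T^{-1/8}.$$
\end{lemma}

\begin{proof}
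Let $u=|\sqrt\lambda-\sqrt z|$. The inequality $\log s\le2(\sqrt s-1)$ and Stirling's formula give
$$P_\lambda(z)\le P_z(z)e^{-u^2}\le Ce^{-u^2}/\sqrt{z+1}.$$
The first claim follows by treating $z\ge x/2$ and $z<x/2$ separately. Next,
$$|P_\lambda(z+1)-P_\lambda(z)|=P_\lambda(z)\frac{|\lambda-z-1|}{z+1}\le\frac{C(1+u)^2P_\lambda(z)}{\sqrt{z+1}}.$$
Split the mixing integral according to whether $u\le\log T$. This gives
$$|f(z+1)-f(z)|\le\frac{C(\log T)^2f(z)}{\sqrt{z+1}}+\frac\tau{z+1}.$$
Summing the increments, the oscillation $O_x$ of $f$ on $\{z:d_x(z)\le T^{-1/8}\}$ satisfies
$$O_x\le CT^{-1/8}(\log T)^2\{f(x)+O_x\}+\tau/\sqrt{x+1},$$
which proves the second claim.
\end{proof}

\begin{lemma}\label{le:bias}
For $f\in\M$, let $\beta(x)=f(x)-\sum_zk_x(z)f(z)$. Then
$$\|\beta\|_1+\sup_x\sqrt{x+1}\,|\beta(x)|\le CTe^{-T/2}.$$
\end{lemma}

\begin{proof}
By linearity we may take $f=P_\lambda$. By (\ref{eq:gen}), $\beta(x)=\langle aj_\lambda,\ell_x\rangle$ with $a=(1-m)e^{-t/2}$. The function $a$ vanishes on $[0,T]$, and $|a|+|a'|+|a''|\le Ce^{-t/2}$. For $t\ge1$ we have $j_\lambda^2\le C/\sqrt{1+\lambda}$ and $(tj_\lambda')^2\le C\sqrt{\lambda t}$. Since $(\Lg-\lambda)(aj_\lambda)=(\Lg a)j_\lambda-2a'tj_\lambda'$, identity (\ref{eq:pars}) yields
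$$\sum_x\{1+\lambda+(x-\lambda)^2\}\beta(x)^2\le CT^2e^{-T}\sqrt{1+\lambda}.$$
The reciprocals of the weights in braces sum to at most $C/\sqrt{1+\lambda}$, so the Cauchy--Schwarz inequality bounds $\|\beta\|_1$. The same display gives the pointwise bound when $\lambda\le x/2$.

When $\lambda>x/2$, split $[T,\infty)$ into unit intervals and use Lemma \ref{le:arc} with (\ref{eq:kappa}):
$$|\beta(x)|\le\frac{C}{(x+1)^{1/4}}\sum_{i\ge0}e^{-(T+i)/2}F_x(T+i+1)^{1/2}\le\frac{CT^{1/4}e^{-T/2}}{\sqrt{x+1}}.$$
This completes the proof.
\end{proof}

The next lemma is the key to the lower bounds. It writes the kernel itself as a signed Poisson mixture, with an amplification that matches the bias $e^{-T/2}$.

\begin{lemma}\label{le:mix}
One has $k_x=\int_0^\infty P_\lambda\,w_x(\lambda)\,d\lambda$ for a function $w_x$ with $\int w_x=1$ and
$$\int|w_x|\,d\lambda\le CT^2e^{T^*/2},\qquad\int\lambda|w_x|\,d\lambda\le CT^3(x+1)^4e^{T^*/2}.$$
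\end{lemma}

\begin{proof}
The Hankel transform $\mathcal Hu(\lambda)=\int_0^\infty uj_\lambda\,dt$ is, after rescaling, the Fourier transform of the radial function $u(|\cdot|^2)$ on $\mathbb R^2$. It is thus a unitary involution of $L^2(0,\infty)$. For $u\in C_c^\infty[0,\infty)$, the function $\mathcal Hu$ decreases rapidly and $\mathcal H\B u=\lambda\mathcal Hu$.

Take $u=a\ell$ with $a=e^{t/2}m$, and put $w_x=\mathcal Hu$. By (\ref{eq:gen}), the summable sequence $\int P_\lambda w_x\,d\lambda$ has Laguerre series $e^{-t/2}\mathcal Hw_x=m\ell$. Hence it equals $k_x$. Also $\int w_x=u(0)=1$.

We have $(\B-x)u=\{\B a+(1/2-t/4)a\}\ell-2a'y$. The function $a$ and its derivatives are $O(e^{T^*/2})$ and vanish beyond $T^*$. By unitarity and Lemma \ref{le:arc},
$$\int\{1+x+(\lambda-x)^2\}w_x^2\,d\lambda\le CT^2e^{T^*}(x+1)\kappa .$$
The Cauchy--Schwarz inequality and (\ref{eq:kappa}) give $(\int|w_x|)^2\le CT^2e^{T^*}\kappa\sqrt{x+1}\le CT^{5/2}e^{T^*}$. Likewise $\int\lambda|w_x|\le C(\|u\|+\|\B^2u\|)$, and (\ref{eq:crude}) gives the last bound.
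\end{proof}

By Lemma \ref{le:flat} and (\ref{eq:kappa}), $f(x)/\kappa_n(x)\to0$ uniformly over $f\in\M$ and $x>\frac14\log n$. For the other counts, $\kappa_n(x)=1$. Hence, for large $n$, $v_n$ is nonnegative and
\begin{equation}\label{eq:gap}
f(x)\le(1-1/N)\kappa_n(x)\qquad\text{under }\mathbf{(A)}.
\end{equation}

The last lemma uses the local asymptotic minimax argument of H\'ajek and Le Cam; see \citet[Chapter 8]{vdV98}. Below, $Z$ is standard normal and $\Gamma_{z+1}$ is a gamma variable with density $\lambda\mapsto P_\lambda(z)$.

\begin{lemma}\label{le:low}
Let $r\in\{1,2\}$ and $g=g_n\in\M$. Let $S_n$ be a set of at most $(\log n)^N$ counts $x$ such that $(x,g)$ satisfies $\mathbf{(A)}$. Then
$$\inf_{\check f}\sup_{f\in\V_{\varepsilon_n}(g)}\sum_{x\in S_n}\E_f|\check f(x)-f(x)|^r\ge\{1-o(1)\}\,\E|Z|^r\sum_{x\in S_n}\Big\{\frac{v_n(x,g)}n\Big\}^{r/2}.$$
If $\max S_n\le(\log n)^N$ and $0<p\le1$, the supremum may be restricted to those $f$ with $\sum_zz^pf(z)\le\sum_zz^pg(z)+\varepsilon_n$.
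\end{lemma}

\begin{proof}
Here we take $T=\log n-2(\log n)^{3/4}$, so that $n^{-1/2}e^{T^*/2}\le\tau$.

\paragraph{$\diamond$ Step 1: A family of mixed Poisson laws.}
Put
$$\phi_x(\lambda)=\frac1{\sqrt{x+1}}\Big(1+\frac{|\lambda-x|}{\sqrt{x+1}}\Big)^{-3},\qquad
\omega=\sum_{x\in S_n}\Big\{(\log n)^{-4N}\phi_x+\frac{\log n}{\sqrt n}|w_x|\Big\}.$$
We have $\int\phi_x\le1$ and $\int\lambda\phi_x\le C(x+1)$. Lemma \ref{le:mix} then gives $\delta:=\int\omega=o(\varepsilon_n)$. It also gives $\int\lambda\omega=o(\varepsilon_n)$ when $\max S_n\le(\log n)^N$.

Let $I_x=\kappa_n(x)/g(x)-1$, which is at least $1/N$ by (\ref{eq:gap}). For fixed $D>0$ and $\xi\in[-D,D]^{S_n}$, define
$$\bar g=(1-\delta)g+\int P_\lambda\,\omega\,d\lambda,\qquad
f_\xi=\bar g+\sum_{x\in S_n}\frac{\xi_x(k_x-g)}{\sqrt{nI_x}} .$$
Since $\int w_x=1$, we can write
$$f_\xi=\Big(1-\int\omega_\xi\Big)g+\int P_\lambda\,\omega_\xi\,d\lambda,\qquad\omega_\xi=\omega+\sum_{x\in S_n}\frac{\xi_xw_x}{\sqrt{nI_x}}.$$
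For large $n$ we have $0\le\omega_\xi\le2\omega$. Hence $f_\xi\in\V_{\varepsilon_n}(g)$. The moment restriction also holds when $\max S_n\le(\log n)^N$, because $z^p\le z$ on $\N$. Moreover, by the choice of $\omega$,
\begin{equation}\label{eq:small}
\sup_z\frac1{\sqrt n\,\bar g(z)}\sum_{x\in S_n}|k_x(z)-g(z)|\to0 .
\end{equation}
In particular $f_\xi/\bar g\to1$, uniformly in $z$ and $\xi$.

\paragraph{$\diamond$ Step 2: The Fisher information.}
Fix $x\in S_n$. With probability at least $1/2$,
$$|\Gamma_{z+1}-z|\le C\sqrt{z+1}\le C\{1+d_x(z)\}\sqrt{x+1}.$$
Therefore
$$\bar g(z)\ge(\log n)^{-4N}\E\phi_x(\Gamma_{z+1})\ge\frac{c(\log n)^{-4N}}{\sqrt{x+1}\,\{1+d_x(z)\}^3}.$$
When $d_x(z)\le T^{-1/8}$, Lemma \ref{le:flat} and $\mathbf{(A)}$ also give $\bar g(z)\ge\{1-o(1)\}g(x)$. By Lemma \ref{le:ker},
$$\sum_z\frac{k_x(z)^2}{\bar g(z)}\le\{1+o(1)\}\frac{\kappa}{g(x)}+\tau\kappa\sqrt{x+1}=\{1+o(1)\}\frac{\kappa_n(x)}{g(x)}.$$
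Both $k_x$ and $\bar g$ sum to $1$, and $I_x\ge1/N$. Hence $\sum(k_x-\bar g)^2/\bar g\le\{1+o(1)\}I_x$. Since $\sum(\bar g-g)^2/\bar g=O(\delta)$, the triangle inequality yields, uniformly in $x\in S_n$,
\begin{equation}\label{eq:info}
\sum_z\frac{\{k_x(z)-g(z)\}^2}{\bar g(z)}\le\{1+o(1)\}I_x .
\end{equation}

\paragraph{$\diamond$ Step 3: The Bayes risk.}
Give $\xi$ the uniform prior. Fix $x\in S_n$, condition on the other coordinates, and write $\theta=\xi_x$. Let $f_*$ be the value of $f_\xi$ at $\theta=0$, with expectation $\E_*$. Then
$$f_\xi=f_*\Big(1+\frac{\theta\psi}{\sqrt n}\Big),\qquad\psi=\frac{k_x-g}{\sqrt{I_x}\,f_*}.$$
By (\ref{eq:small}) and (\ref{eq:info}), we have $\E_*\psi=0$, $\E_*\psi^2\le1+o(1)$ and $\sup|\psi|=o(\sqrt n)$. The quantity $f_\xi(x)$ is affine in $\theta$. By Lemma \ref{le:ker} and (\ref{eq:gap}), its slope is
\begin{equation}\label{eq:slope}
\frac{k_x(x)-g(x)}{\sqrt{nI_x}}\sim\sqrt{\frac{v_n(x,g)}n}.
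\end{equation}
The Bayes risk for estimating $\theta$ is
$$\E_*\inf_{|a|\le D}\frac1{2D}\int_{-D}^D|a-\theta|^r\Lambda_n(\theta)\,d\theta,\qquad\Lambda_n(\theta)=\prod_{i=1}^n\Big\{1+\frac{\theta\psi(X_i)}{\sqrt n}\Big\}.$$

Take any sequence of counts $x$ and of conditioning values, and a subsequence on which $\E_*\psi^2\to\sigma^2\le1$. Taylor's formula and Lindeberg's theorem show that $\Lambda_n$ converges in law, in $C[-D,D]$, to $\exp(\theta\sigma Z-\theta^2\sigma^2/2)$. The infimum above is a nonnegative continuous functional of $\Lambda_n$. By Fatou's lemma, the lower limit of the Bayes risk is at least the Bayes risk for one observation from $\mathcal N(\sigma\theta,1)$. As $\sigma\le1$, this is at least the Bayes risk $\rho(D)$ for one observation from $\mathcal N(\theta,1)$.

The sequence was arbitrary, so the bound is uniform. Multiply by the $r$th power of (\ref{eq:slope}), average over the other coordinates and sum over $x$. This proves the lemma with $\rho(D)$ in place of $\E|Z|^r$. In the normal model the posterior is a normal law truncated to $[-D,D]$, so $\rho(D)\to\E|Z|^r$ as $D\to\infty$.
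\end{proof}

In the remaining proofs, $T=1/h_n$ and $V(x)=\sum_zk_x(z)^2f(z)$. Note that $\sqrt n\,Te^{-T/2}\le\tau$.

\begin{proof}[Proof of Proposition \ref{pr:basic}]
Symmetry is clear. For any bandwidth, (\ref{eq:pars}) shows that $k_x(z)$ decreases faster than every power of $z$. By (\ref{eq:crude}), the identity $\sum_zk_x(z)L_z(t)=m(t)L_x(t)$ may thus be differentiated termwise at $t=0$. As $m=1$ near $0$, this gives $\sum_zk_x(z)\binom zj=\binom xj$ for all $j$, hence the moment identities. For any pmf $f$, with $u=\sum_zf(z)\ell_z\in L^2$, Parseval's identity gives $\E\|\widetilde f_n-f\|_2^2\le\int_T^\infty u^2+1/n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
Split $V(x)$ according to whether $d_x(z)\le T^{-1/8}$. Lemmas \ref{le:ker} and \ref{le:flat} give, uniformly in $x\in\N$ and $f\in\M$,
\begin{equation}\label{eq:V}
V(x)=\{1+o(1)\}\kappa_n(x)f(x)+O\Big(\frac{\tau\kappa_n(x)}{\sqrt{x+1}}\Big).
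\end{equation}
Also $\sqrt n|\beta(x)|\le\tau/\sqrt{x+1}$ by Lemma \ref{le:bias}, and $\kappa_n(x)\ge c/\sqrt{x+1}$. Hence
\begin{align}
n\E\{\widetilde f_n(x)-f(x)\}^2&=V(x)-\{f(x)-\beta(x)\}^2+n\beta(x)^2\nonumber\\
&=v_n(x,f)+o\{\kappa_n(x)f(x)\}+O\Big(\frac{\tau\kappa_n(x)}{\sqrt{x+1}}\Big).\label{eq:mse}
\end{align}
Under $\mathbf{(A)}$, (\ref{eq:gap}) gives $v_n(x,f)\ge\kappa_n(x)f(x)/N$. So both remainders are $o(v_n)$, and so is $n\beta(x)^2$. Finally,
$$\frac{\sup_zk_x(z)^2}{n\,v_n(x,f)}\le\frac{C(\log n)^N\kappa\sqrt{x+1}}n\le\frac{C(\log n)^{N+1/2}}n\to0,$$
and Lindeberg's theorem applies along any sequence of pairs satisfying $\mathbf{(A)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:eff}]
The lower bound is Lemma \ref{le:low} with $S_n=\{x\}$ and $r=2$, applied along any sequence of pairs. If $g\in\V_{\varepsilon_n}(f)$, then $|g(x)-f(x)|\le C\varepsilon_n/\sqrt{x+1}=o\{f(x)\}$. So $(x,g)$ satisfies $\mathbf{(A)}$ with $N+1$ in place of $N$, and $v_n(x,g)\sim v_n(x,f)$. Theorem \ref{th:clt} gives the upper bound.
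\end{proof}

\begin{proof}[Proof of Corollary \ref{co:arcsine}]
Let $\mu_0=1/2$, and let $\mu_x=P_x(x)\le1/e$ for $x\ge1$. Then $nR_n^0(x)=\mu_x(1-\mu_x)$. For large $n$, $\mu_x\le\kappa_n(x)/2$ for all $x$. Hence
$$\sup_{f\in\M}v_n(x,f)=\mu_x\{\kappa_n(x)-\mu_x\}\asymp\kappa_n(x)/\sqrt{x+1}.$$
The supremum is attained at $P_x$, or at $P_{\log2}$ if $x=0$, and these pairs satisfy $\mathbf{(A)}$. By Theorem \ref{th:eff} and (\ref{eq:mse}), both $R_n(x)$ and the maximal risk of $\widetilde f_n(x)$ are uniformly equivalent to $\mu_x\{\kappa_n(x)-\mu_x\}/n$. The ratio $\{\kappa_n(x)-\mu_x\}/(1-\mu_x)$ equals $1=\kappa_n(x)$ for $x\le\frac14\log n$. For larger $x$ it is uniformly equivalent to $\kappa_n(x)$, since $\mu_x/\kappa_n(x)\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:ise}]
By symmetry and Lemma \ref{le:ker}, $\sum_xV(x)=\E_f\kappa_n(X_1)+o(1)$. Also $\sqrt n\|\beta\|_2\le\sqrt n\|\beta\|_1\le\tau$. Thus $n\E\|\widetilde f_n-f\|_2^2=\sum_xv_n(x,f)+o(1)$. This sum is $3$-Lipschitz in $f$ for the $\ell^1$ norm, which gives the upper bound on the neighbourhood.

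For the lower bound, fix $N\ge3$ and apply Lemma \ref{le:low} to the set $S_n$ of counts $x\le(\log n)^2$ satisfying $\mathbf{(A)}$. The counts $x>(\log n)^2$ contribute $o(1)$ to $\sum_xv_n(x,f)$, by (\ref{eq:kappa}). The other counts outside $S_n$ contribute at most $1/N+o(1)$. Let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:l1}]
By (\ref{eq:kappa}), $\Sigma_n=\log\log n+O(1)$ if $p=1$. For $p<1$, note that $\kappa_n(\lambda)=\mathbb P\{\lambda\le\log n/(4U)\}$, where $U$ has the beta law with parameters $(1/2,1/2)$. By monotonicity,
$$\Sigma_n+O(1)=\int_0^\infty\kappa_n(\lambda)\lambda^{-p}d\lambda=\Big(\frac{\log n}4\Big)^{1-p}\frac{\E U^{p-1}}{1-p},\qquad\E U^{p-1}=\frac{\Gamma(p-1/2)}{\sqrt\pi\,\Gamma(p)}.$$
Put $x_*=(\log n)^2$. Since $p>1/2$,
\begin{equation}\label{eq:tail}
\sum_{x>x_*}\kappa_n(x)x^{-p}\le C\sqrt T\sum_{x>x_*}x^{-p-1/2}\le CT^{3/2-2p}=o(\Sigma_n).
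\end{equation}

\paragraph{$\diamond$ Step 1: Upper bound.}
Let $f\in\M(p,M)$. The bias satisfies $\sqrt n\|\beta\|_1\le\tau$. For the random part, we use the mean central limit theorem \citep{Gol10}. It states that the Wasserstein distance between $Z$ and $n^{-1/2}\sum_iY_i$ is at most $\E|Y_1|^3/\sqrt n$, for independent copies $Y_i$ of a centred variable with unit variance. Since $|k_x|\le1$, it gives
$$\E|\widetilde f_n(x)-\E\widetilde f_n(x)|\le\sqrt{\frac{2V(x)}{\pi n}}+\frac2n .$$
We use this for $x\le x_*$. By (\ref{eq:V}) and the Cauchy--Schwarz inequality,
$$\sum_{x\le x_*}\sqrt{V(x)}\le\{1+o(1)\}\sum_{x\ge1}\sqrt{\kappa_n(x)f(x)}+O(1)\le\{1+o(1)\}\sqrt{M\Sigma_n}.$$

For $x>x_*$ we use the bound $\sqrt{V(x)/n}$ instead. Symmetry, (\ref{eq:loc}) and the inequality $x+1\le\{1+d_z(x)\}(z+1)$ give
$$\sum_xx^{p+1/2}V(x)\le C\sum_zf(z)(z+1)^{p+1/2}\kappa_n(z)\le C\sqrt T .$$
Hence $\sum_{x>x_*}\sqrt{V(x)}=o(\sqrt{\Sigma_n})$, by the Cauchy--Schwarz inequality and (\ref{eq:tail}). This proves the upper bound for $\widetilde f_n$.

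As in \citet{DG85}, normalization cannot increase the error. Indeed, $\widetilde f_n$ has total mass $1$, so its negative part has mass $C_n-1$, and
$$\|\widehat f_n-f\|_1\le\|\widetilde f_n^{\,+}-f\|_1+C_n-1=\|\widetilde f_n-f\|_1 .$$

\paragraph{$\diamond$ Step 2: Lower bound.}
Fix $M'\in(0,M)$ and $\epsilon\in(0,1)$. Put $\gamma(\lambda)=M'\Sigma_n^{-1}\kappa_n(\lambda)\lambda^{-2p}$ for $\lambda\ge1$, and $\gamma=0$ elsewhere. Its integral is $O(1/\Sigma_n)$. Let $g_n$ be the mixed Poisson pmf whose mixing law has density $\gamma$ on $[1,\infty)$ and its remaining mass at $0$. By Jensen's inequality and monotonicity, $\sum_xx^pg_n(x)\le\int\lambda^p\gamma\le M'$.

For $x\ge1$ we have $g_n(x)=\E\gamma(\Gamma_{x+1})$, and $\Gamma_{x+1}/x\to1$ in probability as $x\to\infty$. By the uniform continuity noted after (\ref{eq:kappa}), there is an $x_0\ge1$, independent of $n$, such that $g_n(x)\ge(1-\epsilon)\gamma(x)$ for $x\ge x_0$. Also $g_n(x)\le C\Sigma_n^{-1}/\sqrt{x+1}=o\{\kappa_n(x)\}$ uniformly in $x\ge1$.

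Thus $\mathbf{(A)}$ holds with $N=6$ on $S_n=\N\cap[x_0,x_*]$, and (\ref{eq:tail}) gives
$$\sum_{x\in S_n}\sqrt{v_n(x,g_n)}\ge\{1-o(1)\}\sqrt{(1-\epsilon)M'\Sigma_n}.$$
Apply Lemma \ref{le:low} with $r=1$ and the moment restriction. Since $\E|Z|=\sqrt{2/\pi}$, letting $\epsilon\to0$ and $M'\to M$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:pos}]
Fix $x\ge1$, and write $W=W_n(x,\cdot)$ and $s=s_n$. Let $\overline W$ and $\bar s$ be their sample means. Then
\begin{equation}\label{eq:lin}
\overline W-f(x)\bar s=\bar s\,\{\check f_n(x)-f(x)\}.
\end{equation}

\paragraph{$\diamond$ Step 1: A small risk forces $W$ to concentrate at $x$.}
Suppose that $\E|\check f_n(x)-f(x)|\le\delta$ for all $f=(1-\alpha)P_0+\alpha P_\lambda$ with $\lambda\le4x$ and $0\le\alpha\le\alpha_0$, where $\alpha_0\le1$. The expectation of (\ref{eq:lin}) is a quadratic polynomial in $\alpha$, bounded by $N\delta$ on $[0,\alpha_0]$. Its coefficient of order $i$ is therefore $O(\delta/\alpha_0^i)$. This gives $W(0)=O(\delta)$ and
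\begin{equation}\label{eq:coef}
\sum_zW(z)P_\lambda(z)=s(0)P_\lambda(x)+O\Big(\frac\delta{\alpha_0}\Big),\qquad
P_\lambda(x)\Big\{\sum_zs(z)P_\lambda(z)-s(0)\Big\}=O\Big(\frac\delta{\alpha_0^2}\Big).
\end{equation}
Let $\varrho=1+x^{-1/2}$. The sequence $P_x(z)(\varrho^{z-x}-1)^2$ is a linear combination of $P_x$, $P_{\varrho x}$ and $P_{\varrho^2x}$ with bounded coefficients, because $P_x(z)u^{z-x}=e^{x(u-1-\log u)}P_{ux}(z)$. It vanishes at $z=x$ and is at least $P_x(z)/(4x)$ elsewhere. Since $W\ge0$, the first relation in (\ref{eq:coef}) gives successively
\begin{equation}\label{eq:dirac}
\sum_{z\ne x}W(z)P_x(z)=O(x\delta/\alpha_0),\qquad W(x)=s(0)+O(x^{3/2}\delta/\alpha_0).
\end{equation}

\paragraph{$\diamond$ Step 2: Proof of (i).}
By Corollary \ref{co:arcsine} and a subsequence argument, we may assume that $x=x_n\to\infty$ and that the maximal risk is at most $R_n^0(x)$. Step 1 then applies with $\alpha_0=1$ and $\delta=Cn^{-1/2}x^{-1/4}$, and $x^{3/2}\delta\to0$. Take $f=P_x$. By (\ref{eq:coef}), $\bar s/s(0)\to1$ in probability. By (\ref{eq:lin}) and (\ref{eq:dirac}),
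$$W(X_i)-f(x)s(X_i)=s(0)\{\mathbf 1_{\{X_i=x\}}-f(x)\}+e_i,\qquad\E e_i=O(\delta),\quad\E e_i^2=o\{f(x)\}.$$
Along a further subsequence, $\sqrt{n/f(x)}\{\check f_n(x)-f(x)\}$ thus converges in law to $Z+b$ for some constant $b$. Fatou's lemma and the bound $R_n^0(x)\le f(x)/n$ give (i).

\paragraph{$\diamond$ Step 3: Proof of (ii).}
Let $\delta$ be the maximal $\ell^1$ risk, and put $\Sigma=\sum_{1\le x\le n^{1/7}}x^{-p}$. It suffices to show that $\delta\ge c\sqrt{\Sigma/n}$, and we may assume that $\delta\le n^{-2/5}$. Step 1 applies with $\alpha_0=c/x$. It gives $W(x)-W(0)=s(0)+o(1)$ uniformly in $1\le x\le n^{1/7}$.

Let the mixing law of $f$ have density $M\Sigma^{-1}\lambda^{-2p}$ on $[1,n^{1/7}]$ and its remaining mass at $0$. Then $f\in\M(p,M)$ and $f(0)\to1$. For the counts considered, $f(x)\ge cx^{-2p}/\Sigma\ge1/n$. The variables $Y_i=W(X_i)-f(x)s(X_i)$ are bounded. Comparing their values at $X_i=0$ and $X_i=x$ shows that their variance $\sigma^2$ is at least $cf(x)$.

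The centred sum of the $Y_i$ therefore has fourth moment at most $C(n\sigma^2)^2$. By H\"older's inequality, its first absolute moment is at least $c\sigma\sqrt n$. Centring at most doubles a first absolute moment, so (\ref{eq:lin}) yields $\E|\check f_n(x)-f(x)|\ge c\sqrt{f(x)/n}$. Summing over $1\le x\le n^{1/7}$ gives $\delta\ge c\sqrt{\Sigma/n}$.
\end{proof}

\end{document}
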